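\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcounter{ex}[section]
\renewcommand{\theex}{\thesection.\arabic{ex}}
\newenvironment{example}{\refstepcounter{ex}\par\medskip\noindent\textbf{Example~\theex.} }{\hfill$\square$\par\medskip}
\newenvironment{pf}{\par\noindent\emph{Proof:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Efficiency of Generalized Nash Equilibria under Fixed Tariffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized Nash equilibria (GNE) of shared-constraint resource allocation games can be arbitrarily inefficient. We determine how far this can be remedied by player-specific tariffs that are fixed before the utilities are known. Each of $N$ players demands a scalar quantity, and the shared constraint is any compact, convex, downward-closed set. Utilities are concave, strictly increasing functions of the player's own quantity, drawn independently from known distributions. For $\delta\le 1/8$ we construct convex tariffs under which, with probability at least $1-\delta$, the GNE is unique and its realized efficiency is at least $1/(26(\kappa+\mu))$. Here $\kappa$ is a self-dual geometric constant of the constraint and $\mu$ is the largest load that $\log_2(1/\delta)$ players can place on it. For every strictly monotone constraint, no convex tariffs can guarantee more than $25/(\kappa+\mu)$ for all distributions. In the worst case over constraints, the best guarantee is of order exactly $1/\min\{N,\log(N/\delta)\}$, even if nonconvex tariffs are allowed. Linear reserve prices cannot guarantee more than $2/N$.
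\end{abstract}

\section{Introduction}
In a shared-constraint game, players choose their portions of a set of resources simultaneously, subject to a common feasibility requirement, and no mechanism collects bids or computes an allocation. Kulkarni~\cite{kulkarni} studied the efficiency of such games for a single resource. When each utility depends only on the player's own portion, the variational equilibrium (VE) is efficient. However, every allocation that exhausts the resource is a generalized Nash equilibrium (GNE), so the worst case efficiency of the GNE is zero. Selecting the VE amounts to finding a market-clearing price for the utilities at hand, which is the task one would normally give to a mechanism.

The remedy proposed in~\cite{kulkarni} that stays within this setting is a reserve price, which is announced once and needs no further intervention. It is analyzed there for one resource and linear utilities. The resulting guarantee is the ratio of the price to the largest marginal utility, provided this ratio is below one, so the administrator must in effect know that marginal utility. The underlying question remains. \emph{For a given shared constraint, how much efficiency can be guaranteed at every GNE by charges that are fixed before the utilities are known?}

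We answer this question for players with scalar demands and independently drawn concave utilities without externalities. The administrator knows the distributions and announces to each player a tariff that depends only on that player's consumption. The constraint $\C$ may be any compact, convex, downward-closed set, such as the capacity region of a network or the set of rates obtainable by time-sharing among exponentially many schedules. Efficiency is measured as in~\cite{kulkarni}, by comparing aggregate utility with its optimum in the game that is actually played. Let $\rho_\delta(\C)$ be the best efficiency that convex tariffs can guarantee at all GNEs with probability $1-\delta$, whatever the distributions. Our main result is that for $0<\delta\le1/8$,
\begin{equation}\label{eq:main}
\frac{1}{26\,(\kappa(\C)+\mu_\delta(\C))}\ \le\ \rho_\delta(\C)\ \le\ \frac{25}{\kappa(\C)+\mu_\delta(\C)}.
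\end{equation}
The left inequality holds for every $\C$. The right one holds for every \emph{strictly monotone} $\C$, meaning that no player can unilaterally expand once the constraint is tight. This class contains the single resource and is dense among all constraints.

The two terms correspond to two obstacles. The number $\kappa(\C)$ is the largest expected load that arises when a feasible allocation rule is replaced by each player's own forecast of its share. It measures how much coordination the constraint requires. The number $\mu_\delta(\C)$ is the largest load that $\log_2(1/\delta)$ players can create, and it is the cost of insuring against rare events. We prove that $\kappa(\C)\le e(1+\ln N)$ for every $\C$. Thus, with probability $1-1/N$, fixed tariffs lose only a factor $O(\log N)$, however many inequalities define the constraint. This order cannot be improved, even with nonconvex tariffs. Under our tariffs, outside the exceptional event, the GNE is unique and is a VE, and each player finds its equilibrium demand from its own utility alone.

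Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:past} places it among earlier work. Section~\ref{sec:achieve} constructs the tariffs, and Section~\ref{sec:best} proves the converse in~\eqref{eq:main}. Section~\ref{sec:worst} finds the worst case over all constraints and examines the assumptions. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
There are $N$ players, and player $i$ chooses $x_i\ge0$. We write $x=(x_1,\dots,x_N)$, and $(z,x^{-i})$ denotes $x$ with its $i$th entry replaced by $z$. The indicator vector of a set $S$ of players is $\one_S$, and $e_i=\one_{\{i\}}$.

\begin{assumption}\label{as:C}
The shared constraint $\C\subseteq\R^N_+$ is compact, convex and downward-closed: $0\le x'\le x\in\C$ implies $x'\in\C$. Units are chosen so that $\max_{x\in\C}x_i=1$ for each $i$.
\end{assumption}

\begin{assumption}\label{as:U}
The players have independent random types $\xi_1,\dots,\xi_N$. The utility $U_i(z)=U_i(z;\xi_i)$ is measurable in $\xi_i$. It is concave, strictly increasing and continuously differentiable in $z\in[0,1]$, with $U_i(0)\ge0$ and $\E U_i(1)<\infty$.
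\end{assumption}

These assumptions are in force unless we say otherwise. A \emph{prior} is a choice of types and utilities satisfying Assumption~\ref{as:U}. A \emph{tariff} is a lower semicontinuous function $T_i:[0,1]\to\R\cup\{+\infty\}$ with $T_i(0)=0$. It may depend on $\C$ and the prior, but not on the realized types. A reserve price is a linear tariff, and the value $+\infty$ expresses a quota. Convex tariffs keep the players' problems concave.

\begin{definition}[GNE and efficiency]
For given types and tariffs, $x\in\C$ is a GNE if each $x_i$ solves
\[
\boxed{\ {\rm A}_i(x^{-i})\qquad \max_z\ U_i(z)-T_i(z)\quad\text{subject to}\quad (z,x^{-i})\in\C.\ }
\]
Put $\Theta(x)=\sum_iU_i(x_i)$ and $\Theta^*=\max_{x\in\C}\Theta(x)$. The efficiency of $x$ is $\Theta(x)/\Theta^*$.
\end{definition}

As in the treatment of reserve prices in~\cite{kulkarni}, payments are not subtracted from $\Theta$. Since payoffs are separable, the VEs under convex tariffs are the maximizers over $\C$ of the sum of the payoffs.

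\begin{definition}[Guaranteed efficiency]
For $0<\delta\le1/8$, $\rho_\delta(\C)$ is the supremum of the numbers $r$ with the following property. For every prior there are convex tariffs such that, outside an event of probability at most $\delta$, every GNE has efficiency at least $r$.
\end{definition}

The \emph{antiblocker} of $\C$ is $\C^\circ=\{w\ge0: w^Tx\le1\ \forall x\in\C\}$. It also satisfies Assumption~\ref{as:C}, and $(\C^\circ)^\circ=\C$ by separation; see~\cite{fulkerson} for the polyhedral case. For nonnegative vectors let
\[
\|x\|=\max_{w\in\C^\circ}w^Tx,\qquad \|w\|_*=\max_{x\in\C}w^Tx .
\]
We call $\|x\|$ the \emph{load} of $x$, so that $x\in\C$ exactly when $\|x\|\le1$. The constraint is \emph{strictly monotone} if $\|x'\|>\|x\|$ whenever $x'\ge x\ge0$ and $x'\ne x$.

For a bounded measurable vector $x=x(\xi)$, define its \emph{interim vector} $\bar x$ by $\bar x_i=\E[x_i\mid\xi_i]$. The entries of $\bar x$ are independent. Even if $x$ always lies in $\C$, the vector $\bar x$ need not.

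\begin{definition}\label{def:kappa}
With $k=\lfloor\log_2(1/\delta)\rfloor$, let
\[
\kappa(\C)=\sup\E[\bar x^T\bar w],\qquad \mu_\delta(\C)=\max_{|S|\le k}\|\one_S\| .
\]
The supremum is over all independent $\xi_1,\dots,\xi_N$ and all measurable $x(\xi)\in\C$ and $w(\xi)\in\C^\circ$.
\end{definition}

Neither quantity involves utilities. Clearly $\kappa(\C)=\kappa(\C^\circ)\in[1,N]$ and $1\le\mu_\delta(\C)\le\min\{k,N\}$. We also have $\E[\bar x^T\bar w]=\E[\bar x^Tw]=\E[x^T\bar w]$. Optimizing one of the two maps pointwise, over a countable dense set of values, gives
\begin{equation}\label{eq:kappa}
\kappa(\C)=\sup_{x(\xi)\in\C}\E\|\bar x\|=\sup_{w(\xi)\in\C^\circ}\E\|\bar w\|_* .
\end{equation}

Two lemmas will be used throughout. The first concerns equilibria.

\begin{lemma}\label{lem:gne}
Fix the types and any tariffs, convex or not.

(a) Order the players and start from $x=0$. Let each player in turn choose the smallest solution of ${\rm A}_i(x^{-i})$. The result is a GNE, which we call the \emph{sequential GNE}. In it, $x_i$ depends only on the types of $i$ and its predecessors.

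(b) Suppose each $U_i-T_i$ has a unique maximizer $x_i$ on $[0,1]$, and $x\in\C$. Then $x$ is the only GNE.
\end{lemma}
\begin{pf}
(a) Each problem maximizes an upper semicontinuous function over a compact interval containing $0$. Later choices can only shrink the interval of player $i$, and it continues to contain $x_i$.

(b) Evidently $x$ is a GNE. Any GNE $x'$ satisfies $x'\le x$, since a player can always lower its demand. Hence $(x_i,x'^{-i})\le x$ is feasible, which forces $x'_i=x_i$.
\end{pf}

The second is a case of the concentration inequality for self-bounding functions~\cite{blm}.

\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_N\ge0$ be independent, let $A\subseteq\R^N_+$ be nonempty and compact, and let $\gamma>0$. Suppose $a_iY_i\le\gamma$ for all $a\in A$ and all $i$. Then $Z=\max_{a\in A}a^TY$ satisfies $\ln\E e^{sZ/\gamma}\le(e^s-1)\E Z/\gamma$ for all real $s$. In particular, for $m\ge0$,
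\[
\PP\big(Z\ge\tfrac32\E Z+m\gamma\big)\le2^{-m},\qquad
\PP\big(Z\le\tfrac23\E Z-m\gamma\big)\le2^{-m}.
\]
\end{lemma}
The derivation is given in the Appendix.

\section{Relation to past work}\label{sec:past}
Shared-constraint games go back to Rosen~\cite{rosen}, and the VE was proposed as a refinement of the GNE in~\cite{refine}. Much of the work on the efficiency of resource allocation concerns mechanisms whose prices respond to bids, as in the $3/4$ bound of Johari and Tsitsiklis~\cite{jt}. We follow~\cite{kulkarni} in doing without such a mechanism.

\subsection{Relation to the competitive equilibrium and the reserve price}
Competitive prices support an efficient allocation, but they vary with the realized utilities. Committing to an instrument beforehand is the problem of Weitzman's comparison of prices and quantities~\cite{weitzman}, and Roberts and Spence~\cite{rs76} showed the benefit of combining the two. A convex tariff is such a combination. For general shared constraints, a price alone is inadequate even when nothing is uncertain.

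\begin{example}\label{ex:linear}
Let $\C=\{x\ge0: x_i+\frac1N\sum_{j\ne i}x_j\le1\ \forall i\}$ and $U_i(z)=z$. Since $\frac12\one\in\C$, we have $\Theta^*\ge N/2$. Impose any reserve prices $\pi_1,\dots,\pi_N$. If all are at least $1$, then $0$ is a GNE. If $\pi_i<1$, then $e_i$ is a GNE, because the $i$th inequality blocks every other player. So some GNE has efficiency at most $2/N$. Yet $\|\one\|\le2$, so $\kappa(\C)$ and $\mu_\delta(\C)$ are at most $2$.
\end{example}

\subsection{Relation to posted prices and prophet inequalities}
The closest quantitative results are prophet inequalities, in which players arrive one at a time and \emph{expected} welfare is compared with the expected optimum. Fixed prices achieve one half for a single item~\cite{samuel}, and for divisible items with diminishing returns~\cite{oss}. Posted prices for matroids, knapsacks and sparse packing constraints are studied in~\cite{chms,dfkl}. For divisible allocation under $m$ arbitrary packing inequalities, Bayrak, P{\i}nar and Vohra~\cite{bpv} obtain $1/(m+1)$ by implementing a scaled interim allocation online. For indivisible items under arbitrary downward-closed constraints, the optimal loss is of order $\log^2N/\log\log N$, by work of Rubinstein~\cite{rubinstein}, Rubinstein and Singla~\cite{rs26} and Zhang~\cite{zhang}.

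These results for arbitrary constraints rely on an allocator who observes each arrival and adapts. Our administrator observes nothing, and our guarantee concerns the realized ratio at every equilibrium. We do use divisibility, so we do not recover the results for indivisible items. We know of no earlier guarantee of this kind for arbitrary convex constraints, and no earlier constraint-by-constraint characterization such as~\eqref{eq:main}.

Several of our tools are borrowed. The tariffs are expected-externality charges in the spirit of~\cite{groves,agv}, applied to a truncated load. Interim vectors are the reduced forms of auction theory~\cite{border}. The constant $\kappa$ is an analogue, for positive vectors, of the $K$-convexity constant of a normed space, and the idea of bounding it with a noise operator comes from Pisier's logarithmic bound on that constant~\cite{pisier}. The estimate we need is a reverse hypercontractive inequality~\cite{borell,morss,mos}. Example~\ref{ex:tree} uses layers that are served in reverse order, as in~\cite{rs26,zhang}, and its dyadic intervals are related to the prefix encoding in~\cite{zhang}.

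\section{Efficiency Achievable with Tariffs}\label{sec:achieve}
Fix $\C$, a prior and $\delta\in(0,1/8]$. Abbreviate $\kappa=\kappa(\C)$ and $\mu=\mu_\delta(\C)$, and put
\[
k=\lfloor\log_2(1/\delta)\rfloor\ge3,\qquad\gamma=\mu/k\le1,\qquad K=13\mu .
\]
Each player will have the quota $1/K$ and will pay for its expected contribution to the load. We first truncate the load so that no single player affects it by more than $\gamma$. Let
\[
W=\C^\circ\cap[0,\gamma]^N,\qquad\nu(y)=\max_{w\in W}w^Ty .
\]

\begin{lemma}\label{lem:trunc}
(a) $\|y\|\le\nu(y)+\mu$ for all $y\in[0,1]^N$.

(b) There is a strictly convex, continuously differentiable $h:\R^N\to\R$ with $h(0)=0$ such that $\nabla h(y)\in W$ and $h(y)\ge\nu(y)-\frac12$ for all $y\in[0,1]^N$.
\end{lemma}
See the Appendix for the proof.

Now consider an auxiliary shared-constraint game. The strategy of player $i$ is a measurable rule $y_i(\xi_i)\in[0,1]$, giving the fraction of its quota that it uses, and the shared constraint bounds the expected value of $h$. A VE of this game is a solution of
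\[
\boxed{\ {\rm AUX}\qquad\max_{y_1(\cdot),\dots,y_N(\cdot)}\ \E\,\Theta(y/K)\quad\text{subject to}\quad\E\,h(y)\le6\mu.\ }
\]
The feasible rules form a bounded, closed, convex subset of a product of $L^2$ spaces. The objective is concave, and it is continuous by dominated convergence. So a solution $y$ exists by weak compactness. The rule $0$ satisfies the constraint strictly. By the Lagrange multiplier theorem there is therefore $\lambda\ge0$ such that $y$ maximizes
\begin{equation}\label{eq:lagr}
\E\,\Theta(y/K)-\frac\lambda K\,\E\,h(y)
\end{equation}
over all rules, and $\E h(y)=6\mu$ if $\lambda>0$. We announce the tariffs
\begin{equation}\label{eq:tariff}
T_i(z)=\begin{cases}\dfrac\lambda K\,\E\big[h(Kz,y^{-i})-h(0,y^{-i})\big],&0\le z\le1/K,\\[4pt]+\infty,&z>1/K.\end{cases}
\end{equation}
They are convex and nondecreasing. Define the random vectors
\[
x=y/K,\qquad w=\nabla h(y)\in W .
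\]
The marginal price that player $i$ faces at $x_i$ turns out to be $\lambda\bar w_i$. The next lemma uses these prices to bound $\Theta^*$ from above and $\Theta(x)$ from below. It plays the part that linearization plays in~\cite{jt,kulkarni}.

\begin{lemma}\label{lem:cert}
Almost surely, $x_i$ is the unique maximizer of $U_i-T_i$ on $[0,1]$ for each $i$, and
\begin{equation}\label{eq:cert}
\Theta^*\le K\,\Theta(x)+\lambda\|\bar w\|_*,\qquad\Theta(x)\ge\frac\lambda K\,\bar w^Ty .
\end{equation}
\end{lemma}
\begin{pf}
Hold $y^{-i}$ fixed. By independence, \eqref{eq:lagr} equals $\E[U_i(y_i/K)-T_i(y_i/K)]$ plus a constant. On $[0,1/K]$ the function $U_i-T_i$ is strictly concave if $\lambda>0$ and strictly increasing if $\lambda=0$. Its maximizer is thus unique and measurable in $\xi_i$, and it must equal $x_i$ almost surely.

Differentiating under the expectation and using independence again gives $T_i'(x_i)=\lambda\bar w_i$, with one-sided derivatives at the endpoints. Consequently,
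\[
U_i'(x_i)\le\lambda\bar w_i\ \text{ if }x_i<1/K,\qquad U_i'(x_i)\ge\lambda\bar w_i\ \text{ if }x_i>0 .
\]
Let $z\in[0,1]$. If $x_i<1/K$, then $U_i(z)\le U_i(x_i)+U_i'(x_i)(z-x_i)\le U_i(x_i)+\lambda\bar w_iz$. If $x_i=1/K$, then $U_i(z)\le U_i(1)\le KU_i(x_i)$ by concavity and $U_i(0)\ge0$. In both cases $U_i(z)\le KU_i(x_i)+\lambda\bar w_iz$. Summing this at an efficient allocation gives the first inequality. The second follows from $U_i(x_i)\ge x_iU_i'(x_i)\ge\lambda\bar w_ix_i$.
\end{pf}

\begin{theorem}\label{thm:achieve}
Suppose Assumptions~\ref{as:C} and~\ref{as:U} hold and $0<\delta\le1/8$. Under the tariffs~\eqref{eq:tariff}, with probability at least $1-\delta$, the game has a unique GNE, this GNE is a VE, and its efficiency is at least
\[
\frac1{10\,\kappa(\C)+26\,\mu_\delta(\C)} .
\]
\end{theorem}
\begin{pf}
Suppose $\lambda=0$. Then $y=\one$ almost surely, and Lemma~\ref{lem:trunc} gives $\|y\|\le6\mu+\frac12+\mu\le K$. So $x\in\C$, and its efficiency is at least $1/K$ by~\eqref{eq:cert}.

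Suppose $\lambda>0$. Both $y_i$ and $\bar w_i$ are functions of $\xi_i$, with $y_i\le1$ and $\bar w_i\le\gamma$. Hence Lemma~\ref{lem:conc} applies with this $\gamma$ to each of $\nu(y)$, $\bar w^Ty$ and $\|\bar w\|_*$. Their means satisfy
\[
\E\nu(y)\le6\mu+\tfrac12,\qquad\E[\bar w^Ty]=\E[\nabla h(y)^Ty]\ge\E h(y)=6\mu,\qquad\E\|\bar w\|_*\le\kappa .
\]
The middle bound uses convexity and $h(0)=0$. The last uses~\eqref{eq:kappa} and $W\subseteq\C^\circ$. Take $m=2k$, so that $m\gamma=2\mu$. Outside an event of probability at most $3\cdot2^{-2k}<2^{-k-1}<\delta$, we have
\[
\nu(y)\le12\mu,\qquad\bar w^Ty\ge2\mu,\qquad\|\bar w\|_*\le\tfrac32\kappa+2\mu .
\]
The first bound and Lemma~\ref{lem:trunc}(a) give $\|y\|\le K$, so $x\in\C$. The other two and~\eqref{eq:cert} give
\[
\frac{\Theta^*}{\Theta(x)}\le K\Big(1+\frac{\|\bar w\|_*}{\bar w^Ty}\Big)\le13\mu\Big(2+\frac{3\kappa}{4\mu}\Big)\le26\mu+10\kappa .
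\]

In either case, when $x\in\C$ it is the only GNE by Lemmas~\ref{lem:gne}(b) and~\ref{lem:cert}. It maximizes every payoff separately, so it is a VE.
\end{pf}

The same tariffs also give a guarantee in expectation. Take $\delta=1/8$, so that $k=3$ and $K\le39$. We have $\nu(0,y^{-i})\le\nu(y)\le\nu(0,y^{-i})+\gamma$, and $y^{-i}$ is independent of $\xi_i$. Lemma~\ref{lem:conc} with $m=5$ then shows that $\PP(x\in\C\mid\xi_i)\ge31/32$ for each $i$. So the worst GNE has expected aggregate utility at least $\frac{31}{32}\E\Theta(x)$. Taking expectations in~\eqref{eq:cert} gives $\E\Theta^*\le(39+\frac{13}6\kappa)\E\Theta(x)$. The worst GNE therefore earns at least $\E\Theta^*/(3\kappa+41)$ in expectation.

\section{Best Possible Efficiency for a Given Constraint}\label{sec:best}
We now show by two examples that both terms in Theorem~\ref{thm:achieve} are needed. Both use linear utilities. We keep the abbreviations $k$, $\mu$ and $\kappa$. The first example works for every constraint and all tariffs, convex or not.

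\begin{example}\label{ex:mu}
Relabel the players so that $\mu=\|\one_S\|$ with $S=\{1,\dots,s\}$ and $s\le k$. Let $M>1$. Player $1$ has marginal utility $M$. Each player $i\in\{2,\dots,s\}$ is independently \emph{high}, with marginal utility $M^i$, or \emph{low}, with marginal utility $1$, each with probability $1/2$. All other players have marginal utility $1$.

For $j\le s$, let $E_j$ be the event that players $2,\dots,j$ are high and players $j+1,\dots,s$ are low. Its probability is $2^{1-s}>\delta$. Fix any tariffs, and let $x^{(j)}$ be the sequential GNE on $E_j$ for the order $1,\dots,N$. The first $j$ players have the same types on $E_j$ and $E_s$, so $x^{(j)}_j=x^{(s)}_j$. Since $x^{(s)}\in\C$, some $j\le s$ has $x^{(s)}_j\le1/\mu$. On this $E_j$,
\[
\Theta(x^{(j)})\le M^j/\mu+NM^{j-1},\qquad\Theta^*\ge M^j .
\]
Letting $M\to\infty$ shows that $\rho_\delta(\C)\le1/\mu$.
\end{example}

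The second example uses interim vectors as marginal utilities. If the tariffs let demand fill the constraint often, an important player can be shut out. If they do not, the aggregate utility is usually bounded while the optimum is of order $\kappa$.

\begin{example}\label{ex:kappa}
Let $\C$ be strictly monotone. We show that $\rho_\delta(\C)\le24/\kappa$. We may assume $\kappa\ge20$. By~\eqref{eq:kappa}, choose $\xi$ and $w(\xi)\in\C^\circ$ with $\E\|\bar w\|_*\ge\kappa-1$. Put $v=(\bar w_1,\dots,\bar w_{N-1},0)$, so that $\E\|v\|_*\ge\kappa-2$. Add to the type of player $N$ an independent fair coin $b\in\{0,1\}$. For $\eps\in(0,1)$ and $M>0$, let
\[
U_i(z)=(v_i+\eps)z\quad(i<N),\qquad U_N(z)=(Mb+\eps)z .
\]
Fix any convex tariffs. For $i<N$, let $y_i$ be the largest maximizer of $U_i-T_i$ on $[0,1]$. It is a nondecreasing function of $v_i$. Put $y_N=0$.

\emph{Case 1: $\PP(\|y\|\ge1)>1/4$.} With probability more than $1/8\ge\delta$, we have $\|y\|\ge1$ and $b=1$. Then $x=y/\|y\|$ is a GNE. Indeed, strict monotonicity prevents every increase. No player $i<N$ gains from a decrease, because its concave payoff is nondecreasing on $[0,y_i]$, and player $N$ is already at zero. The efficiency of $x$ is at most $2N/M$.

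\emph{Case 2: $\PP(\|y\|\ge1)\le1/4$.} Lemma~\ref{lem:conc} with $\gamma=m=1$ gives $\PP(\|y\|\le\frac23\E\|y\|-1)\le\frac12$. As $\PP(\|y\|<1)\ge\frac34$, this forces $\E\|y\|<3$. Since $y_i$ is a function of $\xi_i$,
\[
\E[v^Ty]=\E[w^Ty]\le\E\|y\|<3 .
\]
So $\PP(v^Ty\ge12)\le1/4$. Lemma~\ref{lem:conc} with $\gamma=1$ and $m=2$ shows that, with probability at least $3/4$,
\[
\|v\|_*>\tfrac23(\kappa-2)-2\ge\kappa/2 .
\]
Hence, with probability at least $1/4>\delta$, we have $b=0$, $v^Ty<12$ and $\Theta^*\ge\kappa/2$. Every GNE has $x_i\le y_i$ for $i<N$, since otherwise player $i$ would lower its demand to $y_i$. On this event, every GNE therefore has efficiency at most $(24+2\eps N)/\kappa$.

Letting $\eps\to0$ and $M\to\infty$ proves the claim.
\end{example}

Adding the inequalities $\mu\rho_\delta(\C)\le1$ and $\kappa\rho_\delta(\C)\le24$, and recalling Theorem~\ref{thm:achieve}, we arrive at the main result.

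\begin{theorem}\label{thm:char}
Let $\C$ satisfy Assumption~\ref{as:C} and be strictly monotone, and let $0<\delta\le1/8$. Then
\[
\frac1{26\,(\kappa(\C)+\mu_\delta(\C))}\le\rho_\delta(\C)\le\frac{25}{\kappa(\C)+\mu_\delta(\C)} .
\]
The left inequality does not require strict monotonicity.
\end{theorem}

Any constraint becomes strictly monotone if its load is replaced by $(1-\eps)\|x\|+\eps\one^Tx$. This changes the load, and hence $\kappa$ and $\mu$, by a factor of at most $1+\eps N$. So for an arbitrary constraint, $1/(\kappa+\mu)$ is the order of the best guarantee that survives all small perturbations of the constraint.

\begin{example}\label{ex:values}
Let $\C=\{x\ge0:\sum_ix_i^r\le1\}$ with $1\le r<\infty$. By Jensen's inequality, $\E\|\bar x\|\le(\sum_i\E x_i^r)^{1/r}\le1$, so $\kappa=1$. Also $\mu=\min\{k,N\}^{1/r}$. Therefore $\rho_\delta(\C)$ is of order $\min\{N,\log(1/\delta)\}^{-1/r}$. The case $r=1$ is the single resource of~\cite{kulkarni}. There, for fixed $\delta$, a constant efficiency is achievable for any number of players.

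Next let $\C=\{x\ge0:a_j^Tx\le1,\ j=1,\dots,m\}$, with $a_j\ge0$ and $m\ge16$. Since $\E[a_j^T\bar x]\le1$, Lemma~\ref{lem:conc} gives $e^{s\E\|\bar x\|}\le\sum_j\E e^{sa_j^T\bar x}\le m\exp(e^s-1)$ for $s>0$. Taking $s=\ln\ln m$ yields $\kappa\le2\ln m/\ln\ln m$. Because $\kappa(\C)=\kappa(\C^\circ)$, the same bound holds for time-sharing among $m$ schedules, that is, for the downward closure of the convex hull of $m$ points.
\end{example}

\section{Worst Case Efficiency over All Constraints}\label{sec:worst}
\subsection{A bound that depends only on the number of players}
The bound in Example~\ref{ex:values} is weak when $m$ is exponential in $N$. To remove the dependence on $m$, we compare the type profile with a noisy copy of itself. For $t\in(0,1)$, a \emph{$t$-correlated copy} $\xi'$ of $\xi$ is obtained by independently keeping each entry with probability $t$ and otherwise drawing it afresh.

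\begin{lemma}\label{lem:rh}
Let $\xi$ have finitely many independent entries, let $\xi'$ be a $t$-correlated copy, and put $p=1-t$. For bounded measurable $f,g\ge0$,
\[
\E[f(\xi)g(\xi')]\ge\big(\E[f(\xi)^p]\,\E[g(\xi)^p]\big)^{1/p}.
\]
\end{lemma}

For uniform bits this is the two-function form of Borell's inequality~\cite{borell,morss}. Mossel, Oleszkiewicz and Sen~\cite{mos} proved that inequalities of this type hold on all product spaces, with weaker exponents. We need $1-p$ to be of order $t$, so we give a direct proof in the Appendix.

\begin{theorem}\label{thm:kappa}
Every $\C$ satisfying Assumption~\ref{as:C} has $\kappa(\C)\le e(1+\ln N)$.
\end{theorem}
\begin{pf}
We may assume $N\ge2$. Let $t=1/(1+\ln N)$ and $p=1-t$. Take $x$ and $w$ as in Definition~\ref{def:kappa}, and put $D=\E[\bar x^T\bar w]$. Condition on $\xi_i$ and on the event that entry $i$ is kept, and apply Lemma~\ref{lem:rh} to the remaining entries. Since $x_i$ and $w_i$ lie in $[0,1]$, we have $x_i^p\ge x_i$ and $w_i^p\ge w_i$. This gives
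\[
\E[x_i(\xi)w_i(\xi')]\ge t\,\E[(\bar x_i\bar w_i)^{1/p}] .
\]
Now $x(\xi)^Tw(\xi')\le1$ always. Summing over $i$ and applying Jensen's inequality gives $1\ge tN(D/N)^{1/p}$. Thus $D\le N^tt^{-p}\le e/t$.
\end{pf}

\subsection{Tightness of the logarithm}
The next example shows that a loss of order $\log N$ can be forced on all tariffs, convex or not.

\begin{example}\label{ex:tree}
\emph{The constraint.} Let $H\ge1$ be an integer, and let $q$ be the power of two in $[80H,160H)$. Repeatedly halving $\{1,\dots,q\}$ produces the \emph{dyadic intervals}. An interval $I$ of size $q2^{-d}$ has depth $d(I)=d\ge0$. A \emph{node} of level $j$ is a sequence $v=(I_1,\dots,I_j)$ of dyadic intervals, where $0\le j<H$. Its ancestors are $v^s=(I_1,\dots,I_s)$ for $0\le s<j$. Put $d(v)=\sum_sd(I_s)$, and call $v$ \emph{short} if $d(v)\le80H$. Ancestors of short nodes are short.

The players are the pairs $(v,a)$ with $v$ short and $a\in\{1,\dots,q\}$. Since $\sum_I4^{-d(I)}\le2$, the number of short nodes is at most $4^{80H}\sum_v4^{-d(v)}\le4^{80H}2^H$. As $q\le2^{8H}$, we get $N\le2^{169H}$.

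A \emph{plan} $\sigma$ assigns a symbol $\sigma(v)\in\{1,\dots,q\}$ to every node. It \emph{reaches} $v=(I_1,\dots,I_j)$ if $\sigma(v^{s-1})\in I_s$ for all $s\le j$. It \emph{serves} the player $(v,\sigma(v))$ at each short node $v$ that it reaches. Let $\C$ be the downward closure of the convex hull of the indicator vectors of the served sets. Every player is served by some plan, so Assumption~\ref{as:C} holds.

\emph{The prior.} Each player is independently \emph{active} with probability $4/q$. Let $\xi_{v,a}\in\{0,1\}$ indicate this. A \emph{gap} at a short node $v$ is a maximal dyadic interval containing no $a$ with $\xi_{v,a}=1$. Let $\omega(I)$ be the probability that $I$ is a gap, which is the same at all short nodes. The gaps partition the inactive symbols. Moreover, the gap containing $a$ has depth more than $d$ only if the interval of depth $d$ around $a$ contains an active symbol. So for every $a$,
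\begin{equation}\label{eq:gaps}
\sum_{I\ni a}\omega(I)=1-\frac4q,\qquad\sum_{I\ni a}\omega(I)d(I)\le\sum_{d\ge0}\min\{1,4\cdot2^{-d}\}=4 .
\end{equation}
Give each node the weight $\omega(v)=\prod_s\omega(I_s)$. Player $(v,a)$ has linear utility with slope $\omega(v)\xi_{v,a}+\eps$.

\emph{The optimum is large.} By~\eqref{eq:gaps} and induction on $j$, the nodes of level $j$ reached by any plan have total weight $(1-4/q)^j\in[0.95,1]$ and satisfy $\sum\omega(v)d(v)\le4j$. Those that are short therefore have total weight at least $0.95-4j/(80H)\ge0.9$.

Consider the plan that picks the smallest active symbol at each node that has one, and the symbol $1$ elsewhere. Let $G$ be the total weight of the short nodes that it reaches and that have an active symbol. Then $G\le H$ and $\Theta^*\ge G$. Whether a short node is reached depends only on the types at its ancestors. Independently of these, it has an active symbol with probability at least $1-e^{-4}>0.98$. Hence $\E G\ge0.88H$, and Markov's inequality for $H-G$ gives $\PP(G\le H/2)<1/4$.

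\emph{Some equilibrium is poor.} Call a short node $v=(I_1,\dots,I_j)$ \emph{marked} if $I_s$ is a gap at $v^{s-1}$ for all $s\le j$. This event has probability $\omega(v)$ and depends only on types at levels less than $j$. Let $w_{v,a}=\xi_{v,a}$ if $v$ is marked, and $w_{v,a}=0$ otherwise.

We claim that $w\in\C^\circ$. For any plan $\sigma$, at most one gap at $v$ contains $\sigma(v)$, and none does if $(v,\sigma(v))$ is active. The nodes that are both reached and marked thus form a path from the root, on which only the last node can have $(v,\sigma(v))$ active. So a plan serves at most one player with $w_{v,a}=1$, which proves the claim.

Fix any tariffs, and let $x$ be the sequential GNE for a fixed order of nonincreasing level. Then $\xi_{v,a}x_{v,a}$ depends only on types at levels at least that of $v$. It is therefore independent of the event that $v$ is marked, and
\[
\E\sum_{v,a}\omega(v)\xi_{v,a}x_{v,a}=\E[w^Tx]\le1 .
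\]
So $\Theta(x)\le4+\eps N$ with probability at least $3/4$. With probability more than $1/2$, the efficiency of $x$ is then at most $(8+2\eps N)/H$. As $\eps>0$ is arbitrary, no tariffs guarantee more than $8/H$.
\end{example}

\begin{theorem}\label{thm:worst}
There are absolute constants $c,c'>0$ such that for all $N$ and all $0<\delta\le1/8$,
\[
\frac c{\min\{N,\log(N/\delta)\}}\le\inf_\C\rho_\delta(\C)\le\frac{c'}{\min\{N,\log(N/\delta)\}},
\]
where the infimum is over all $\C\subseteq\R^N_+$ satisfying Assumption~\ref{as:C}. The same holds if nonconvex tariffs are allowed in the definition of $\rho_\delta$.
\end{theorem}
\begin{pf}
The denominator is within constant factors of $\log N+\min\{k,N\}$. The lower bound follows from Theorems~\ref{thm:achieve} and~\ref{thm:kappa}. For the upper bound, Example~\ref{ex:mu} on a single resource gives $1/\min\{k,N\}$. When $N\ge2^{169}$, use Example~\ref{ex:tree} with $H=\lfloor(\log_2N)/169\rfloor$, and bring the number of players up to $N$ by adding players with slope $\eps$ who are constrained only to $[0,1]$. This gives $O(1/\log N)$. For smaller $N$ that bound is trivial. Neither example uses convexity of the tariffs.
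\end{pf}

\subsection{Correlation and externalities}
Independence cannot simply be dropped. On a single resource, take the utilities of Example~\ref{ex:mu} with $s=N$, and let each of $E_1,\dots,E_N$ have probability $1/N$. At least half of the entries of $x^{(N)}$ are at most $2/N$, so no tariffs guarantee more than $2/N$.

Limited correlation is tolerable. Suppose the true law $P$ of the types has relative entropy at most $R$ with respect to a product prior $Q$. The data processing inequality gives $P(A)\ln(1/Q(A))\le R+\ln2$ for every event $A$. Apply Theorem~\ref{thm:achieve} to $Q$ with failure probability $e^{-(R+1)/\delta}$. With $P$-probability at least $1-\delta$, the resulting tariffs lose a factor of at most $O(\log N+(R+1)/\delta)$.

The general externalities allowed in~\cite{kulkarni} are also beyond the reach of tariffs. On a single resource, give each player $i<N$ the utility $x_i$. Give player $N$ the utility $x_N+Mx_J$, where its type $J$ is uniform on $\{1,\dots,N-1\}$. The set of GNEs does not depend on $J$, and any fixed GNE has $x_J\le2/(N-1)$ with probability at least $1/2$. Letting $M\to\infty$ shows that no tariffs guarantee more than $2/(N-1)$.

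\section{Conclusions}\label{sec:concl}
For scalar demands and independent concave utilities without externalities, the zero worst case efficiency of the GNE can be remedied on every compact, convex, downward-closed constraint, without bids or price adjustment. With high probability, fixed convex tariffs make the GNE unique and lose a factor of order at most $\kappa(\C)+\mu_\delta(\C)$. This order is optimal among convex tariffs for each strictly monotone constraint, and its worst case is $\min\{N,\log(N/\delta)\}$. We have not determined the exact order for individual constraints that are not strictly monotone, where congestion in one part of the system need not block the rest. Our tariffs also require the prior, and it is open how many past observations suffice to set them.

\appendix
\subsection{Proof of Lemma~\ref{lem:conc}}
\begin{pf}
We use the following result~\cite[Theorem~6.12]{blm}. Let $X\ge0$ be a function of independent variables. Suppose there are functions $X_i$, with $X_i$ not depending on the $i$th variable, such that $0\le X-X_i\le1$ and $\sum_i(X-X_i)\le X$. Then $\ln\E e^{s(X-\E X)}\le(e^s-s-1)\E X$ for all real $s$.

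Let $Z_i$ be the value of $Z$ when $Y_i$ is replaced by $0$, and let $a$ attain the maximum in $Z$. Then $0\le Z-Z_i\le a_iY_i\le\gamma$, and so $\sum_i(Z-Z_i)\le Z$. The result applies to $X=Z/\gamma$ and gives the first claim. Markov's inequality with $s=\pm\ln2$ yields
\[
\PP(X\ge u)\le e^{\E X}2^{-u},\qquad\PP(X\le u)\le e^{-\E X/2}2^{u}.
\]
The tail bounds follow because $1/\ln2<3/2$ and $1/(2\ln2)>2/3$.
\end{pf}

\subsection{Proof of Lemma~\ref{lem:trunc}}
\begin{pf}
(a) Choose $w\in\C^\circ$ with $w^Ty=\|y\|$, and let $S=\{i:w_i>\gamma\}$. If $S$ contained a set $S'$ of size $k$, we would have $\|\one_{S'}\|\ge w^T\one_{S'}>k\gamma=\mu$, which is impossible. So $|S|<k$, and $\sum_{i\in S}w_iy_i\le\|\one_S\|\le\mu$. Setting the entries of $w$ in $S$ to zero gives a vector in $W$. Hence $\sum_{i\notin S}w_iy_i\le\nu(y)$.

(b) Let $|\cdot|$ be the Euclidean norm and $\eps=1/(3N)$. Define
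\[
h_0(y)=\max_{w\in W}\Big(w^Ty-\frac\eps2|w|^2\Big),\qquad h(y)=(1-\eps)h_0(y)+\eps\,\frac{\gamma|y|^2}{2N}.
\]
The function $h_0$ is convex and continuously differentiable, and its gradient is the unique maximizer, which is the projection of $y/\eps$ onto $W$. So $h$ is strictly convex and continuously differentiable, with $h(0)=0$. For $y\in[0,1]^N$ we have $\gamma y/N\in W$, so $\nabla h(y)\in W$ by convexity of $W$. Finally, $\nu(y)-\eps N/2\le h_0(y)\le N$, and thus $h(y)\ge h_0(y)-\eps N\ge\nu(y)-\frac12$.
\end{pf}

\subsection{Proof of Lemma~\ref{lem:rh}}
\begin{pf}
First suppose that $\xi$ has one entry. The claim is trivial if $\E f=0$, so by scaling assume $\E f=1$. Then $\E[f(\xi)g(\xi')]=\E[gF]$, where $F=p+tf>0$. Put $A=\E F^{-p/t}$ and $B=\E f^p$. H\"older's inequality gives
\[
\E g^p=\E[(gF)^pF^{-p}]\le(\E[gF])^pA^t .
\]
It therefore suffices to prove $A^tB\le1$. Let $\psi(u)=t(p+tu)^{-p/t}+u^p$ for $u\ge0$. For $u>0$,
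\[
\psi''(u)=pt\big[(p+tu)^{-(1+t)/t}-u^{-(1+t)}\big]\le0,
\]
because $p+tu\ge u^t$ by the weighted AM--GM inequality. So $\psi$ is concave, and Jensen's inequality gives $tA+B=\E\psi(f)\le\psi(1)=1+t$. By AM--GM again,
\[
(A^tB)^{1/(1+t)}\le\frac{tA+B}{1+t}\le1 .
\]

For $n>1$ entries we use induction. Let $f_1(\xi_n)=\E[f^p\mid\xi_n]^{1/p}$, and define $g_1$ in the same way. The induction hypothesis for the first $n-1$ entries gives
\[
\E[f(\xi)g(\xi')\mid\xi_n,\xi_n']\ge f_1(\xi_n)g_1(\xi_n').
\]
Applying the case of one entry to $f_1$ and $g_1$ completes the proof, since $\E f_1^p=\E f^p$ and $\E g_1^p=\E g^p$.
\end{pf}

\end{document}
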